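\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\af}{{\sf F}}
\newcommand{\restr}[2]{{#1}|_{#2}}
\newcommand{\agents}{\mathcal A}
\newcommand{\cdia}{\blacklozenge}
\newcommand{\sem}{\varepsilon}
\newcommand{\on}{\mathit{on}}
\newcommand{\off}{\mathit{off}}

\title{Settling the truth: Convergence and forced oscillation in deliberation on finitary argumentation frameworks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
We study deliberative processes that build a joint argumentation framework (AF) one argument at a time. Can the arguments be ordered so that all of them are heard and every judgment about their status eventually stops changing? We answer this for countable AFs that are finitary, meaning that each argument has finitely many attackers. Under the grounded semantics a suitable order always exists, with at most one change per argument, and we characterize the maximal verdicts that can be reached. Under the admissible, complete, preferred, stable, semi-stable, stage, ideal and eager semantics there is a finitary AF on which every order oscillates forever, even if arguments are added in batches of any bounded size. Agents who all hold this AF cannot settle the truth by faithful deliberation. For finite AFs with $N$ arguments the separation becomes quantitative: some order causes at most $N$ revisions of credulous acceptance under the grounded semantics, while under the first five semantics above there are AFs on which every order causes $\Omega(N^2/\log^5N)$ revisions.
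\end{abstract}

\section{Introduction}\label{sec:intro}

Pedersen and Dyrkolbotn \cite{PD} model deliberation as the stepwise construction of a joint argumentation framework in the sense of Dung \cite{Dung}. Each agent has a view of which arguments attack which. Arguments are taken up one at a time, and the only requirement is \emph{faithfulness}: the group must record the attacks that everyone endorses, and may record only attacks that someone endorses. With infinitely many arguments such a process never ends. They ask when its finite stages approximate a full consensus, how much depends on the order of the arguments, and whether the truth can become settled while deliberation continues. Their logic looks a bounded number of steps ahead, and they leave these questions open.

We take a very weak reading of the last question. Suppose that an arbitrator knows all the views and may choose any order, provided every argument is eventually heard. Can the arbitrator ensure that each statement about the status of arguments changes its truth value only finitely often? We do not ask that the final value survive other choices of order, or even that it be correct.

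For finitary frameworks, the class considered in \cite{PD}, we show that among nine standard semantics only the grounded one always allows this. Under the grounded semantics one change per argument is enough, and the maximal verdicts are exactly the maximal positions that can be defended without circularity, possibly by an infinite regress (Theorem \ref{thm:grounded}). For the other eight we construct a single finitary framework on which no order works, even when any bounded number of arguments may be added at once (Theorem \ref{thm:main}). This is our main result. It needs no disagreement between the agents, and it extends to all semantics that meet three common principles and let either side win a mutual attack (Corollary \ref{cor:axiom}). For these semantics, being faithful and hearing every argument can thus rule out settling the truth. The phenomenon is also visible on finite frameworks. Under the preferred or stable semantics, for instance, even the best order may cause nearly quadratically many revisions (Theorem \ref{thm:finite}).

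The closest earlier idea is due to Pollock \cite{Pollock}, who distinguishes what a reasoner eventually and permanently accepts from what is justified by all arguments taken together. That a particular order can oscillate, as in Example \ref{ex:ray} below, is familiar. Our concern is whether \emph{every} order must. Work on infinite frameworks has treated the existence of extensions \cite{BS} and the complexity of acceptance \cite{AS,XL}, and we use the same compactness principle that underlies the upper bounds in \cite{AS}. Work on dynamics has treated the effect of adding one argument \cite{CDL}, stability under all possible continuations \cite{MR}, and the properties of a given order of presentation \cite{Munro,GMK}. We know of no earlier result on whether a convergent order exists, or on how many revisions the best order needs.

Section \ref{sec:abt} recalls the semantics we use. Section \ref{sec:delib} defines settling and gives two situations where it is easy. Section \ref{sec:grounded} treats the grounded semantics, Section \ref{sec:never} proves the impossibility theorem, and Section \ref{sec:finite} proves its finite counterpart. Section \ref{sec:conc} concludes.

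\section{Background on abstract argumentation}\label{sec:abt}

An AF is a directed graph $\af$, whose vertices are called arguments and whose edges are called attacks. All our AFs are finite or countable. We write $\restr \af S$ for the subgraph induced by $S$, and call $\af$ \emph{finitary} if every argument has finitely many attackers. Paths and cycles are directed, a self-attack is a cycle, and every argument is reachable from itself.

A set $A$ of arguments is \emph{conflict-free} if it attacks none of its members. Such a set labels its members \emph{in}, the arguments it attacks \emph{out}, and all others \emph{undecided}. It \emph{defends} $x$ if all attackers of $x$ are out. A conflict-free set is
\begin{itemize}
\item \emph{admissible} if it defends all its members, and \emph{preferred} if it is a maximal admissible set;
\item \emph{complete} if it defends exactly its members, and \emph{grounded} if it is the least complete set;
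\item \emph{stable} if it leaves nothing undecided;
\item \emph{semi-stable} if it is complete and its set of undecided arguments is minimal among complete sets, and \emph{stage} if its set of undecided arguments is minimal among conflict-free sets;
\item \emph{ideal} (\emph{eager}) if it is the greatest admissible set contained in every preferred (semi-stable) set.
\end{itemize}
A semantics $\sem$ assigns to an AF a family of conflict-free sets, its \emph{extensions}. The list above gives nine semantics.

We use the following standard facts \cite{Dung,BCG}. Stable extensions are preferred, preferred extensions are complete, and every admissible set lies in a preferred extension. The grounded extension of a finite AF is obtained from $\emptyset$ by repeatedly adding all defended arguments. A finite acyclic AF has exactly one complete extension, and it is stable. A finite AF without odd cycles has a stable extension \cite{Richardson}. If a stable extension exists, the stable, semi-stable and stage extensions coincide.

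We call $\sem$ \emph{pluralist} if, on every finite AF, all stable extensions are $\sem$-extensions and all $\sem$-extensions are admissible. The admissible, complete, preferred, stable and semi-stable semantics are pluralist. Following \cite{PD}, we call $\sem$ \emph{normal} if the extensions of an AF are exactly the sets obtained by choosing one extension in each connected component and taking the union.

\paragraph{Circuits.}
In a finite acyclic AF, give an argument the value $1$ if it lies in the stable extension and $0$ otherwise. Each argument then computes the NOR of its attackers, so such AFs can compute all Boolean functions. One example is the \emph{equality cell} on inputs $x,y$. It has a first gate $u$ attacked by $x$ and $y$, a middle gate attacked by $x$ and $u$, a middle gate attacked by $y$ and $u$, and an output attacked by both middle gates. The output is $1$ exactly when $x$ and $y$ have the same value, so changing one input always changes it.

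We will evaluate circuits from which some arguments are missing, and we protect them by replication, an idea going back to von Neumann \cite{vN}. Each gate is replaced by several \emph{copies}, and each attack by all attacks between the corresponding copies. A gate has value $1$ if some present copy does. Thus a gate with at least one present copy computes the NOR of its inputs, and a gate with no present copy has value $0$.

\section{Deliberation and settled truth}\label{sec:delib}

We recall the model of \cite{PD}. Fix a countably infinite set $\Pi$ of arguments and a finite non-empty set $\agents$ of agents. A \emph{basis} gives each agent $a$ a view $V_a \subseteq \Pi\times\Pi$. Write $V_\cap$ and $V_\cup$ for the intersection and the union of the views. A \emph{complete assent} is an AF $(\Pi,E)$ with $V_\cap\subseteq E\subseteq V_\cup$. An \emph{update} of a finite AF $(S,E)$ by $p\in\Pi$ leads to an AF $(S',E\cup X)$, where
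$$S'=S\cup\{p\} \quad\text{and}\quad \restr{V_\cap}{S'}\subseteq X\subseteq\restr{V_\cup}{S'}.$$

\begin{definition}
A \emph{deliberation} is a sequence of AFs $q_n=(S_n,E_n)$ such that $q_0=(\emptyset,\emptyset)$, each $q_{n+1}$ arises from $q_n$ by an update, and $\bigcup_nS_n=\Pi$. Its \emph{outcome} is the complete assent $(\Pi,\bigcup_nE_n)$.
\end{definition}

Given a complete assent $\af$, every enumeration of $\Pi$ yields a deliberation with outcome $\af$: let $S_n$ consist of the first $n$ arguments and put $q_n=\restr\af{S_n}$. If the basis is \emph{unanimous}, so that all agents hold the same view $\af$, then every deliberation has $q_n=\restr\af{S_n}$ and $|S_{n+1}\setminus S_n|\le1$.

We need only the static part of the logic of \cite{PD}. Let $\alpha$ be a formula of three-valued {\L}ukasiewicz logic with atoms from $\Pi$. An extension gives an atom the value $1$ if it is in, $0$ if it is out, and $\frac12$ if it is undecided or absent. The formula $\cdia\alpha$ is true in an AF if some $\sem$-extension gives $\alpha$ the value $1$. In particular, $\cdia p$ says that $p$ is credulously accepted, $\cdia\neg p$ that $p$ is out in some extension, and $\cdia(p_1\wedge\dots\wedge p_k)$ that some extension contains all the $p_i$.

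\begin{definition}
A deliberation \emph{settles} $\cdia\alpha$ if the truth value of $\cdia\alpha$ in $q_n$ is eventually constant. It \emph{settles} if it settles every such formula.
\end{definition}

Under the grounded semantics, a deliberation settles exactly when the label of each argument is eventually constant. We then call the set of arguments that are eventually in its \emph{verdict}.

\begin{example}\label{ex:ray}
Let all agents hold the view $p_0\leftarrow p_1\leftarrow p_2\leftarrow\cdots$, and use the grounded semantics. In the order $p_0,p_1,p_2,\dots$, the label of $p_0$ changes at every step. The order $p_0,p_2,p_1,p_4,p_3,\dots$ settles, and its verdict consists of the even arguments. The order $p_1,p_0,p_3,p_2,\dots$ settles on the odd ones. The grounded extension of the outcome is empty.
\end{example}

We write $A_n\to A$ if, for each argument $x$ and all large $n$, we have $x\in A_n$ exactly when $x\in A$. By diagonalization, every sequence of sets of arguments has a convergent subsequence. Subgraphs $q_n$ of $\af$ \emph{exhaust} $\af$ if each argument and each attack of $\af$ lies in all but finitely many $q_n$.

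\begin{lemma}\label{lem:limit}
Let $\af$ be finitary, let the $q_n$ exhaust $\af$, and let $A_n\to A$. If each $A_n$ is admissible (complete, stable) in $q_n$, then $A$ is admissible (complete, stable) in $\af$.
\end{lemma}

\begin{proof}
Each property is a conjunction of conditions, one for each argument $x$, that mention only $x$, its attackers and their attackers. For large $n$, the pair $(q_n,A_n)$ agrees with $(\af,A)$ on this finite set. \qed
\end{proof}

The next two propositions show what an impossibility result has to overcome. First, for three of the pluralist semantics, any one question of credulous acceptance can be settled, and settled correctly.

\begin{proposition}\label{prop:one}
Let $\af$ be a finitary complete assent, and let $\sem$ be the admissible, complete or preferred semantics. For each $p\in\Pi$, some deliberation with outcome $\af$ settles $\cdia p$ at the truth value it has in $\af$.
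\end{proposition}

\begin{proof}
Here $\cdia p$ says that $p$ lies in an admissible set. If this fails in $\af$, then by Lemma \ref{lem:limit} it holds only finitely often along any deliberation with outcome $\af$. Otherwise let $A\ni p$ be admissible in $\af$. For each $y$ attacked by $A$, choose an attacker $d(y)\in A$. Enumerate $\Pi$ so that $d(y)$ always precedes $y$, which is possible since $A$ is conflict-free. Then $A\cap S_n$ is admissible in $\restr\af{S_n}$ for every $n$. \qed
\end{proof}

Second, settling is easy when the agents agree on little, since disputed attacks can be postponed and then introduced together.

\begin{proposition}\label{prop:disagree}
Suppose that all connected components of $(\Pi,V_\cap)$ are finite. Let $\sem$ be normal and give every finite AF at least one extension. Then every complete assent $\af$ is the outcome of a deliberation that settles.
\end{proposition}

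\begin{proof}
Take finite unions $T_1\subsetneq T_2\subsetneq\cdots$ of these components, with union $\Pi$. There are countably many formulas, so after passing to a subsequence each has an eventually constant truth value in $\restr\af{T_n}$. Put $T_0=\emptyset$. To go from $\restr\af{T_n}$ to $\restr\af{T_{n+1}}$, add the new arguments one by one with only the attacks of $V_\cap$, and add all remaining attacks in the last update. In the intermediate states no attack joins $T_n$ to a new argument. By the assumptions on $\sem$, formulas about $T_n$ therefore keep the truth values they had in $\restr\af{T_n}$. \qed
\end{proof}

\section{Settling under the grounded semantics}\label{sec:grounded}

Throughout this section $\af$ is finitary, and the semantics is the grounded one. Example \ref{ex:ray} shows that a verdict can exceed the grounded extension of the outcome. The following notion determines how far.

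\begin{definition}
A conflict-free set $A$ is \emph{linearly defended} if there is a strict linear order $<$ on the arguments such that, whenever $y$ attacks $x\in A$, some $z\in A$ with $z<x$ attacks $y$.
\end{definition}

This is a variant of strong admissibility \cite{BG} in which the order of defense need not be well-founded. In Example \ref{ex:ray}, both the even and the odd arguments are linearly defended. In an isolated mutual attack, neither side is. The grounded extension of a finite AF is linearly defended, as we see by ordering its members by the round in which they enter it.

\begin{lemma}\label{lem:linear}
Lemma \ref{lem:limit} also holds for linearly defended sets. Moreover, every linearly defended set in $\af$ lies in a maximal one.
\end{lemma}

\begin{proof}
Pass to a subsequence along which the witnessing orders are eventually constant on each pair of arguments. Their limit is a linear order, and the proof of Lemma \ref{lem:limit} applies. The union of a non-empty chain of subsets of a countable set is the limit of a non-decreasing sequence from the chain. So the first claim, with $q_n=\af$, allows us to apply Zorn's lemma. \qed
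\end{proof}

\begin{lemma}\label{lem:cycle}
Let $A$ be a maximal linearly defended set in $\af$, and let $U$ be the set of arguments it leaves undecided. In $\restr\af U$, every argument is reachable from a cycle.
\end{lemma}

\begin{proof}
Suppose that $x\in U$ is not, and let $D$ be the set of arguments from which $x$ is reachable in $\restr\af U$. Then $\restr\af D$ is acyclic, so the grounded extensions of its finite induced subgraphs are stable and linearly defended. Exhaust $\restr\af D$ by such subgraphs and take a convergent subsequence of these extensions. By Lemmas \ref{lem:limit} and \ref{lem:linear}, its limit $B$ is stable and linearly defended in $\restr\af D$. It is non-empty because $D$ is.

There are no attacks between $A$ and $U$, since $A$ is admissible. Hence $A\cup B$ is conflict-free. An attacker of $B$ is either attacked by $A$, or lies in $U$ and therefore in $D$. So $A\cup B$ is linearly defended, by an order that puts $A$ before $B$ and keeps the given order within each. This contradicts maximality. \qed
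\end{proof}

The undecided part needs care. A cycle must be introduced one argument at a time, and until it closes its arguments may be in or out. This can disturb arguments that were introduced long before. The next lemma avoids the problem by starting certain cycles early.

\begin{lemma}\label{lem:undec}
Suppose that every argument of a finitary AF is reachable from a cycle. Then the arguments can be enumerated so that each changes its label at most once after being introduced, and is eventually undecided.
\end{lemma}

\begin{proof}
For a finite set $Z$, let $N[Z]$ be the finite set consisting of $Z$ and its attackers. Call $Z$ \emph{sourceless} if each member has an attacker in $Z$. In the AF induced by a sourceless set, everything is undecided. We enlarge sourceless sets by two operations.
\begin{enumerate}
\item[(a)] Add an argument attacked by $Z$. It is undecided at once, and no label changes.
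\item[(b)] Add a chordless cycle $C$ disjoint from $N[Z]$, in the direction of its attacks. If $Z$ attacks $C$, start at an attacked argument, so that every step is of type (a). Otherwise there are no attacks between $Z$ and $C$. The arguments of $C$ then keep their first labels until the last one arrives, when all become undecided.
\end{enumerate}
It suffices to reach every argument from $\emptyset$ by a sequence of these operations.

Call a strongly connected component \emph{initial} if it contains a cycle and is not reachable from any cycle outside it. Call a finite sourceless set $Z$ \emph{safe} if every initial component that meets $N[Z]$ also meets $Z$. The empty set is safe. We show that, for any safe $Z$ and any $x$, finitely many operations lead to a safe set containing $x$.

If $x$ is reachable from $Z$, let $Y$ be a path from $Z$ to $x$. Otherwise we claim that $x$ is reachable from a cycle disjoint from $N[Z]$. If not, consider the strongly connected components that contain a cycle and from which $x$ is reachable. There is at least one, and there are finitely many since each meets $N[Z]$. One of them is reachable from no other, and so is initial. By safety it meets $Z$, making $x$ reachable from $Z$. This proves the claim. Passing to a shortest cycle within the vertices of this cycle, we get a chordless cycle $C$ disjoint from $N[Z]$. Let $Y$ consist of $C$ and a path from $C$ to $x$.

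Let $K_1,\dots,K_r$ be the initial components that meet $N[Y]$ but not $Z$. By safety they are disjoint from $N[Z]$. Choose a chordless cycle $C_i\subseteq K_i$, taking $C_i=C$ if $C$ is defined and lies in $K_i$. Since $K_i$ is initial, $N[C_i]$ meets no cycle outside $K_i$ and no other initial component. We can therefore use (b) to add $C_1,\dots,C_r$, and then $C$ if it is defined and is not among them. The rest of $Y$ is added by (a). An initial component meeting $N[Z]$, $N[Y]$ or some $N[C_i]$ either meets $Z$ or is one of the $K_i$. So the resulting set is safe. \qed
\end{proof}

\begin{lemma}\label{lem:order}
Let $A$ be a maximal linearly defended set in $\af$. The arguments of $\af$ can be enumerated so that each changes its label at most once after being introduced, and ends with the label given to it by $A$.
\end{lemma}

\begin{proof}
Let $<$ witness that $A$ is linearly defended, and let $O$ and $U$ be the sets of arguments that $A$ labels out and undecided. For $y\in O$, let $d(y)$ be the $<$-least of its finitely many attackers in $A$. Enumerate $A\cup O$ so that $d(y)$ always precedes $y$. Enumerate $U$ by Lemmas \ref{lem:cycle} and \ref{lem:undec}, and interleave the two lists.

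Let $S$ be a finite initial segment. If $y\in S$ attacks $x\in A\cap S$, then $d(y)\in A\cap S$ and $d(y)<x$. By induction along $<$ on the finite set $A\cap S$, all its members are in for $\restr\af S$. Hence all members of $O\cap S$ are out. Arguments in $U\cap S$ are attacked only from $U$ and $O$, so they have the same labels as in $\restr\af{U\cap S}$. \qed
\end{proof}

\begin{theorem}\label{thm:grounded}
Under the grounded semantics, every finitary complete assent $\af$ is the outcome of a deliberation that settles. The maximal verdicts of such deliberations are exactly the maximal linearly defended sets of $\af$. Each of them can be reached with at most one change of label per argument after its introduction.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:linear}, every verdict is linearly defended, and every linearly defended set, including $\emptyset$, lies in a maximal one. By Lemma \ref{lem:order}, every maximal one is the verdict of a deliberation of the required kind. \qed
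\end{proof}

This also tells us when grounded deliberation approximates its outcome whatever the order.

\begin{corollary}
Let $\af$ be a finitary complete assent with grounded extension $G$. All deliberations with outcome $\af$ settle with verdict $G$ if, and only if, $G$ contains every linearly defended set.
\end{corollary}

\begin{proof}
Necessity follows from Theorem \ref{thm:grounded} and Lemma \ref{lem:linear}. For sufficiency, let $A_n$ be the grounded extension of $q_n$. The limit of any convergent subsequence is complete and linearly defended, so it both contains $G$ and lies in $G$. Hence $A_n\to G$. As $\af$ is finitary, all labels converge. \qed
\end{proof}

The existence of a good order does not mean that it can be computed.

\begin{proposition}\label{prop:comp}
There is a unanimous basis, acyclic, of bounded degree and with computable lists of neighbors, on which no computable deliberation settles.
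\end{proposition}

\begin{proof}
Take disjoint computably enumerable sets $B_0,B_1$ that no computable set separates. Put $\ell_k=2t+v$ if $k$ enters $B_v$ at stage $t$, and $\ell_k=\infty$ if it enters neither. Let $x_{k,i+1}$ attack $x_{k,i}$ exactly when $i<\ell_k$, which is decidable. For each $k$ add an equality cell with output $y_k$ and inputs $x_{k,0}$ and $y_{k+1}$. In every deliberation, $x_{k,0}$ is eventually in if $k\in B_0$, and eventually out if $k\in B_1$.

Suppose that the label of $y_0$ is constant from time $n_0$ on. Given $k$, wait for a time after $n_0$ at which $x_{k,0}$ and the cells $0,\dots,k$ are present. A later change at $x_{k,0}$ would be caused by adding some $x_{k,i}$. This affects neither $y_{k+1}$ nor any other chain, so it would change $y_k,\dots,y_0$. Thus $x_{k,0}$ already has its final label, and from the deliberation we can compute a set separating $B_0$ from $B_1$. \qed
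\end{proof}

\section{A unanimous basis that never settles}\label{sec:never}

In Proposition \ref{prop:one} the arbitrator protects one extension by introducing each threat after its refutation. To defeat all orders, we make every argument matter in some extension. The difficulty is that a circuit which observes arguments is itself made of arguments, and these can be withheld or used to cancel its observations. We therefore use many circuits that observe one another.

Fix a batch size $b\ge1$ and put $m=b+1$. We say that $m$ wires $c_0,\dots,c_b$ \emph{encode} $i$ if $c_i$ is the only one with value $1$. Fix a finite NOR circuit with inputs $e,f,c'_0,\dots,c'_b$ and outputs $c_0,\dots,c_b$ such that:
\begin{enumerate}
\item[(C1)] if $f=1$, the outputs encode the value of $e$, whatever the values of the $c'_i$;
\item[(C2)] if $f=0$ and $c'_0,\dots,c'_b$ encode $i$, the outputs encode $i+e \bmod m$.
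\end{enumerate}
By inserting double negations, we may assume that the outputs are distinct gates, none of which is an input or is fed directly by an input. Let $Z$ be the set of gates, counting $e$ and $f$ but not the $c'_i$.

For a number $M$ to be chosen, a \emph{sort} is a triple $(j,z,i)$ with $1\le j\le M$, $z\in Z$ and $1\le i\le m$. It stands for the $i$th copy of the gate $z$ in \emph{committee} $j$. Let $R$ be a relation that relates sorts to pairs $(j,e)$ and $(j,f)$, and never relates a sort of committee $j$ to these two pairs.

\begin{definition}\label{def:H}
The AF $H_b$ has an argument $(s,k)$ for each sort $s$ and each \emph{level} $k\ge0$. Its attacks are as follows.
\begin{itemize}
\item The arguments of committee $j$ at level $k$ form the circuit above, with $m$ copies of each gate. The wire $c'_i$ is the gate $c_i$ of committee $j$ at level $k+1$.
\item If $s\,R\,(j,z)$, then $(s,k+1)$ attacks all copies of $z$ in committee $j$ at level $k$.
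\end{itemize}
\end{definition}

Every attack either goes down one level or follows a wire within a level, so $H_b$ is acyclic and finitary. Call two sorts \emph{adjacent} if an argument of one attacks an argument of the other. No sort is adjacent to itself, by our assumptions on the outputs and on $R$.

Let $s,t$ be distinct sorts outside committee $j$. We say that $j$ \emph{serves} $(s,t)$ if
\begin{itemize}
\item $s$ is related to $(j,e)$ but not to $(j,f)$,
\item $t$ is related to $(j,f)$ but not to $(j,e)$, and
\item no argument of committee $j$ attacks an argument of sort $s$ or $t$.
\end{itemize}
We choose $R$ at random, in the manner of Erd\H{o}s's construction of tournaments in which every small set is dominated \cite{Erdos}.

\begin{lemma}\label{lem:serve}
There are $M$ and $R$ such that every ordered pair of distinct sorts is served by at least $m$ committees.
\end{lemma}

\begin{proof}
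Decide each possible instance of $R$ by an independent fair coin. Fix $(s,t)$ and a committee $j$ containing neither. The first two conditions prescribe four coins. The third matters only if $s$ or $t$ is a copy of $e$ or $f$, and prescribes at most $2m|Z|$ further coins. So $j$ serves $(s,t)$ with probability at least $\delta=2^{-4-2m|Z|}$. Different $j$ involve disjoint sets of coins.

Among the eligible committees, form $m$ disjoint groups of size $\lfloor(M-2)/m\rfloor$. The probability that, for some pair of sorts, some group has no serving committee is at most
$$(Mm|Z|)^2\cdot m\cdot(1-\delta)^{\lfloor(M-2)/m\rfloor}.$$
This is less than $1$ for large $M$. \qed
\end{proof}

Fix such $M$ and $R$.

\begin{definition}\label{def:test}
Let $s,t$ be distinct non-adjacent sorts, let $j$ serve $(s,t)$, and let $0\le i\le b$. These data determine a \emph{test} $(W,o)$. Here $W$ consists of all arguments of sort $s$, of sort $t$ or of committee $j$, and $o$ is the first copy of $c_i$ in committee $j$ at level $0$. A finite set $S$ \emph{passes} the test if $o$ lies in the stable extension of $\restr{H_b}{S\cap W}$.
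\end{definition}

There are finitely many tests. An intact committee counts, modulo $m$, the missing arguments of sort $s$ up to the first missing argument of sort $t$. The point of the next proof is that $t$ can be chosen to stop the count before the committee ceases to be intact.

\begin{lemma}\label{lem:key}
Let $S\subseteq S'$ be finite sets of arguments of $H_b$ with $|S'\setminus S|\le b$. Suppose that, for some $k\ge1$, the set $S$ contains all arguments of level less than $k$, and $S'\setminus S$ contains an argument of level $k$. Then some test is passed by exactly one of $S$ and $S'$.
\end{lemma}

\begin{proof}
Let $(s,k)\in S'\setminus S$. At least $m$ sorts are not adjacent to $s$, for instance the copies of $f$ in a committee serving a pair with first entry $s$. Since $S$ is finite, there is a least level $h$ at which $S$ lacks at least $m$ arguments whose sorts are not adjacent to $s$.

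At most $b<m$ sorts occur in $S'\setminus S$. So one of these missing arguments has a sort $t$ that does not occur in $S'\setminus S$. In particular $t\ne s$. By Lemma \ref{lem:serve} we can likewise choose a committee $j$ that serves $(s,t)$ and has no argument in $S'\setminus S$. Let $W$ be as in Definition \ref{def:test}, and let $g$ be least with $(t,g)\notin S$. Then $k\le g\le h$, and $g$ is also least with $(t,g)\notin S'$.

Let $T$ be $S$ or $S'$, and evaluate $\restr{H_b}{T\cap W}$. The present arguments of sorts $s$ and $t$ are unattacked, so they have value $1$. The only sorts of committee $j$ adjacent to $s$ are the copies of $e$. By the choice of $h$, every other gate of committee $j$ therefore has a present copy at each level below $h$.

It follows that, at a level $l<g$, the gate $f$ has value $1$ exactly when $l=g-1$. The gate $e$ has value $1$ exactly when $l$ belongs to
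$$D(T)=\{\,l<g \mid (s,l+1)\notin T \text{ and } T \text{ has a copy of } e \text{ in committee } j \text{ at level } l\,\}.$$
Apply (C1) at level $g-1$ and (C2) at each level below it. The outputs at level $0$ then encode $|D(T)|\bmod m$.

Since $S$ and $S'$ agree on committee $j$, we obtain $D(S')$ from $D(S)$ by removing at most $b$ elements. The element $k-1$ is removed, because all of level $k-1$ lies in $S$ and $(s,k)\in S'\setminus S$. Hence $|D(S)|\not\equiv|D(S')| \pmod m$. As all of level $0$ is present, the test with $i=|D(S)|\bmod m$ is passed by $S$ and not by $S'$. \qed
\end{proof}

It remains to let the semantics run all the tests. We extend $H_b$ to an AF $\af_b$ by adding, for each test $\tau=(W,o)$, five \emph{auxiliary} arguments $\on_\tau,\off_\tau,n_\tau,p_\tau,p'_\tau$, with these attacks:
\begin{itemize}
\item $\on_\tau$ and $\off_\tau$ attack each other, and so do $p_\tau$ and $p'_\tau$;
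\item $\on_\tau$ attacks every argument of $H_b$ outside $W$;
\item $o$ attacks $n_\tau$;
\item $p_\tau$ is attacked by $n_\tau$, by $\off_\tau$, and by $\on_\sigma$ for every other test $\sigma$.
\end{itemize}
Let $\af^*$ be the disjoint union of the $\af_b$ for $b\ge1$, with its arguments renamed so that they form $\Pi$. It is finitary, and its only cycles are the mutual attacks just listed. In particular, each of its finite subgraphs has a stable extension.

\begin{lemma}\label{lem:report}
Let $S\subseteq\Pi$ be finite and contain the auxiliary arguments of $\af_b$. For each test $\tau=(W,o)$ of $H_b$, the following are equivalent:
\begin{enumerate}
\item $S$ passes $\tau$;
\item $p_\tau$ lies in a stable extension of $\restr{\af^*}S$;
\item $p_\tau$ lies in an admissible set of $\restr{\af^*}S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume 1, and let $K\ni o$ be the stable extension of $\restr{H_b}{S\cap W}$. Add to $K$ the arguments $\on_\tau$ and $p_\tau$, the arguments $\off_\sigma$ and $p'_\sigma$ for $\sigma\ne\tau$, and each $n_\sigma$ that $K$ does not attack. The result is a stable extension of the part of $\af_b$ in $S$. Together with stable extensions of the other parts it witnesses 2. Clearly 2 implies 3.

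Let $A\ni p_\tau$ be admissible. To defend $p_\tau$ against $\off_\tau$ and $n_\tau$, it must contain $\on_\tau$ and $o$. Being conflict-free, it contains no other $\on_\sigma$ and no argument of $H_b$ outside $W$. So any member of $A$ that attacks an argument of $W$ lies in $W$. Hence $A\cap W$ is admissible in the finite acyclic AF $\restr{H_b}{S\cap W}$, and lies in its stable extension. This gives 1. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $\sem$ be a pluralist semantics, or the stage, ideal or eager semantics. Let $S_0\subseteq S_1\subseteq\cdots$ be finite sets with union $\Pi$ such that $|S_{n+1}\setminus S_n|$ is bounded. Then, for some argument $p$, the truth value of $\cdia p$ in $\restr{\af^*}{S_n}$ changes infinitely often. In particular, if all agents hold the finitary view $\af^*$, no deliberation settles.
\end{theorem}

\begin{proof}
Let $b$ be a bound on $|S_{n+1}\setminus S_n|$. The least level of $H_b$ not contained in $S_n$ tends to infinity, so it increases infinitely often. Once it is positive, Lemma \ref{lem:key} applies to each step at which it increases. There are finitely many tests of $H_b$, so some test $\tau$ is passed by infinitely many $S_n$ and failed by infinitely many. For large $n$, Lemma \ref{lem:report} applies to $S_n$.

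If $\sem$ is pluralist, that lemma shows that $\cdia p_\tau$ holds exactly when $S_n$ passes $\tau$. The same holds for the stage semantics, which here agrees with the stable one.

For the ideal and eager semantics we use $p'_\tau$. If $S_n$ passes $\tau$, some stable extension omits $p'_\tau$. This extension is preferred and semi-stable, so $\cdia p'_\tau$ is false. If $S_n$ fails $\tau$, no admissible set contains $p_\tau$, and so $p'_\tau$ can be added to any admissible set. Then the admissible set $\{p'_\tau\}$ lies in every preferred extension, hence in every semi-stable one, and $\cdia p'_\tau$ is true. \qed
\end{proof}

Some restriction on the batches is necessary, since by diagonalization every sequence $S_n$ has a subsequence along which all formulas settle. Faithfulness is also essential. If we add one agent who sees no attacks, Proposition \ref{prop:disagree} gives a deliberation with the same outcome $\af^*$ that settles under, say, the preferred semantics.

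The construction also gives an axiomatic form of the result. Recall that $\sem$ is \emph{directional} \cite{BG} if, whenever $Y$ is not attacked from outside in a finite AF $\af$, the extensions of $\restr\af Y$ are exactly the sets $A\cap Y$ with $A\in\sem(\af)$.

\begin{corollary}\label{cor:axiom}
Let $\sem$ be normal and directional, and select only complete extensions. Suppose that, in each AF consisting of one mutual attack, each of the two arguments forms an extension. If all agents hold the view $\af^*$, no deliberation settles.
\end{corollary}

\begin{proof}
Take $b=1$, and let $\tau=(W,o)$ and large $n$ be as in the proof of Theorem \ref{thm:main}. The arguments $\on_\sigma,\off_\sigma$ of $\af_1$ are not attacked from outside. By normality and directionality, some extension contains $\on_\tau$ and all $\off_\sigma$ with $\sigma\neq\tau$. In any complete extension containing these, all attackers of $W$ from outside $W$ are out. Such an extension thus meets $W$ in the stable extension of $\restr{H_1}{S_n\cap W}$. So $\cdia(o\wedge\on_\tau\wedge\bigwedge_{\sigma\ne\tau}\off_\sigma)$ holds exactly when $S_n$ passes $\tau$. \qed
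\end{proof}

\section{Counting revisions on finite frameworks}\label{sec:finite}

On a finite AF deliberation ends, and we can instead count how often the group changes its mind. Given an ordering of the $N$ arguments of $\af$, let $S_n$ consist of the first $n$. A \emph{revision} is a pair $(p,n)$ such that $p\in S_n$ and $\cdia p$ has different truth values in $\restr\af{S_n}$ and $\restr\af{S_{n+1}}$. No ordering causes more than $N(N-1)/2$ revisions.

Truncating $\af^*$ does not give a useful lower bound, since the arbitrator could introduce the auxiliary arguments last. We need an AF in which the arguments that report changes are themselves observed.

Fix $h\ge2$, and put $L=2^{h-1}$, $r=320h$ and $d=4r(4h+1)$. Then $d\le20rh$ and $\sqrt d\le r/4$. Marcus, Spielman and Srivastava \cite{MSS} prove that, for all $L$ and all $d\ge3$, some union $\Gamma$ of $d$ perfect matchings between two sets of $L$ vertices has all non-trivial eigenvalues at most $2\sqrt{d-1}$ in absolute value. Here $\Gamma$ may have parallel edges. By the expander mixing lemma \cite{AC}, sets $X,Y$ on opposite sides are joined by at most $d|X||Y|/L+2\sqrt{d|X||Y|}$ edges. So the number of edges spanned by any $s$ vertices of $\Gamma$ is at most
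\begin{equation}\label{eq:mix}
\frac{ds^2}{4L}+\sqrt d\,s\ \le\ \frac{rs}2, \qquad\text{provided } s\le \frac L{2r}.
\end{equation}

A \emph{tree} is the following circuit, shaped as a complete binary tree of height $h$. Each of its $2L$ leaves is a gate, and each inner node is an equality cell on the outputs of its children. Each gate at height $i$ has $r2^i$ copies, with the leaves at height $0$. A tree thus has $2Lr(4h+1)=dL/2$ arguments. Color $L$ of its leaves red and the others blue. Its \emph{root} is the output of the top cell. We build an AF $\af$ in two stages.

\paragraph{Tree arguments.}
Take three groups $G_0,G_1,G_2$, indexed modulo $3$, each consisting of two trees. Identify the two sides of a copy of $\Gamma$ with the red leaves of the two trees in $G_i$, and its $dL$ edges with the arguments of $G_{i+1}$. Each of these arguments \emph{owns} the two leaves at its ends, and attacks all their copies.

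Partition each group into $3d$ conflict-free matchings, some possibly empty. To do so, split each of the $d$ perfect matchings into three parts: copies of first gates, copies of middle gates, and copies of leaves and outputs.

\paragraph{Switches.}
In this section a \emph{test} is a pair $\tau=(T,M)$, where $T$ is a tree of some $G_i$ and $M$ is one of the $3d$ parts of $G_{i+1}$. For each of the $18d$ tests, add a set $K_\tau$ of $L$ \emph{switches}, with these attacks:
\begin{itemize}
\item each switch in $K_\tau$ attacks all switches outside $K_\tau$ and all tree arguments outside $T\cup M$;
\item each switch in $K_\tau$ \emph{owns} a different blue leaf of $T$, and attacks all its copies;
\item each copy of the root of $T$ attacks all of $K_\tau$.
\end{itemize}
The resulting AF has $21dL$ arguments.

For a set $S$ and a test $\tau=(T,M)$, restrict $\af$ to $S\cap(T\cup M\cup K_\tau)$ and delete the attacks on $K_\tau$. This gives an acyclic circuit. The members of $M\cup K_\tau$ in it are unattacked, and each attacks just one leaf of $T$, which no other attacks. Let $v_\tau(S)$ be the value of the root of $T$ in this circuit.

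\begin{lemma}\label{lem:switch}
Let $\sem$ be pluralist and $p\in K_\tau\cap S$. Then $\cdia p$ holds in $\restr\af S$ exactly when $v_\tau(S)=0$.
\end{lemma}

\begin{proof}
Suppose that $v_\tau(S)=0$. The stable extension of the circuit contains $p$ and no copy of the root, so it is conflict-free in $\restr\af S$. It is stable there, since $p$ attacks everything outside $T\cup M\cup K_\tau$.

Conversely, if $\cdia p$ holds, then $p$ lies in a complete extension $A$. All members of $K_\tau$ have the same attackers, so $K_\tau\cap S\subseteq A$. Everything outside $T\cup M\cup K_\tau$ is out, so $A$ agrees with the circuit on $T\cup M$. The copies of the root attack $p$, so none is in $A$. \qed
\end{proof}

\begin{theorem}\label{thm:finite}
Every AF with $N$ arguments has an ordering that causes at most $N$ revisions under the grounded semantics. On the other hand, there is a constant $\gamma>0$ such that, for all large $N$, some AF with $N$ arguments has at least $\gamma N^2/\log^5N$ revisions in every ordering, under every pluralist semantics.
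\end{theorem}

\begin{proof}
The first claim follows from Lemma \ref{lem:order}. For the second, take any ordering of the AF just constructed. Let $D$ be the set of its last $L/2$ arguments, and let $c$ be the number of tree arguments in $D$.

Call a leaf \emph{blocked} if it, or some gate of a cell above it, has all its copies in $D$. A gate at height $i$ has $r2^i$ copies and can block only $2^i$ leaves. So the number $s$ of blocked leaves satisfies $rs\le c\le L/2$. Call $x\in D$ \emph{visible} if it owns a leaf that is not blocked, and let $w$ be the number of visible arguments.

Suppose that a visible $x$ is introduced. Choose a test $\tau=(T,M)$ such that $x\in M\cup K_\tau$ and $x$ owns an unblocked leaf of $T$. That leaf and all gates of the cells above it already have present copies. Adding $x$ changes the value of this leaf and of no other leaf of $T$. It therefore changes the output of each cell above it, and so changes $v_\tau$. At least $L/2$ members of $K_\tau$ lie outside $D$ and are already present. By Lemma \ref{lem:switch}, this step causes at least $L/2$ revisions.

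It remains to bound $w$ from below. An invisible tree argument in $D$ is an edge of a copy of $\Gamma$ with both ends blocked. Applying (\ref{eq:mix}) to each of the three copies, we find at most $rs/2\le c/2$ such arguments. Hence $w\ge c/2$. Each blue leaf is owned by $3d$ switches, so $D$ has at most $3ds\le60hc$ invisible switches. Therefore
$$L/2\ \le\ w+c/2+60hc\ \le\ (120h+2)\,w\ \le\ 122h\,w,$$
and the ordering causes at least $wL/2\ge L^2/(488h)$ revisions.

The number of arguments is $N_h=21dL=\Theta(h^22^h)$, so this bound is $\Omega(N_h^2/\log^5N_h)$. For general $N$, take the largest $h$ with $N_h\le N$ and add isolated arguments. These do not affect Lemma \ref{lem:switch}, and we ignore them when defining $D$. Since $N_{h+1}/N_h$ is bounded, the claim follows. \qed
\end{proof}

\section{Conclusion and future work}\label{sec:conc}

Whether an unending deliberation can settle the truth depends on the semantics. For finitary outcomes, the grounded semantics always admits an order that does so, although the verdict can depend on the order and the order may not be computable. For the eight other semantics we considered, even agents who agree on everything may have to revise their judgments forever. Since this failure concerns formulas of the form $\cdia p$, it persists in every temporal or fixed-point extension of the logic of \cite{PD}. Under the admissible, complete and preferred semantics, each such formula can be settled correctly on its own, and the obstacle lies in settling finitely many of them together.

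Several questions remain. Theorem \ref{thm:grounded} uses finitariness, and we do not know whether every countable AF has an order along which the grounded labels converge. That theorem also concerns static formulas only, and one may ask for orders that settle formulas with dynamic modalities as well. The framework $\af^*$ has arguments that attack infinitely many others, and we have not determined whether Theorem \ref{thm:main}, with its arbitrary bounded batches, can be proved without them. Finally, Theorem \ref{thm:finite} leaves a factor of $\log^5N$ between the lower bound and the trivial upper bound, and it does not cover the stage, ideal and eager semantics.

\end{document}
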